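\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\tw}{\widetilde w}
\newcommand{\tp}{\widetilde p}
\newcommand{\tx}{\widetilde x}
\newcommand{\ty}{\widetilde y}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{How Fast Can the Langevin Algorithm with Prior Diffusion Converge?\\ Sharp Lower Bounds for Every Step Size Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Freund, Ma and Zhang showed that $T$ steps of the Langevin algorithm with prior diffusion reach KL error $O(\kappa/T)$ in any dimension. Here $\kappa=G^2/(\beta m)$, for a convex $G$-Lipschitz loss, an $m$-strongly convex regularizer and temperature $\beta$.
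We determine how far the choice of step sizes can improve this rate, for normal priors and exact gradients.
Their bound is tight for their step sizes, however the iterates are averaged.
Every deterministic schedule that does not know $T$ has worst-case error $\Omega(\kappa/T)$ at infinitely many iterates.
Every schedule, even one that is randomized and tuned to $T$ and $\kappa$, has worst-case error $\Omega(\min\{\kappa/T,\kappa^2/T^2\})$, and this last bound is attained.
The convergence time $\kappa/\epsilon$ can therefore be lowered to $\kappa/\sqrt\epsilon$ and no further. No logarithmic factors are lost.
\end{abstract}

\section{Introduction}
Many guarantees for Langevin sampling are proved by treating the sampler as an optimization method on probability measures.
Freund, Ma and Zhang~\cite{FMZ} used this approach to remove the dimension from the convergence time.
Their algorithm alternates an exact diffusion along the prior with a gradient step on the loss.
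For convex Lipschitz losses, its averaged distribution has KL error at most $5\kappa/T$.
They point out that this is the optimal rate in nonsmooth strongly convex optimization.

Optimality in optimization does not settle the matter for sampling.
The bound becomes small only when $T\gg\kappa$.
By then the noise added in one step is much larger than the gradient step, and it blurs the standard hard instances of optimization.
This leaves the following question.
\begin{center}
{\it Is $\kappa/T$ the true dimension independent rate of this algorithm,\\ and how much can other step sizes gain?}
\end{center}

Our main results are three lower bounds.
Theorem~\ref{thm:standard} shows that the rate $\kappa/T$ is exact for the schedule of~\cite{FMZ}.
Theorem~\ref{thm:anytime} shows that no deterministic infinite schedule improves it at all iterates.
Theorem~\ref{thm:lower} shows that no schedule at all beats $\min\{\kappa/T,\kappa^2/T^2\}$.
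To show that this is the right limit, Theorem~\ref{thm:upper} attains it with a schedule that depends on $T$.
Knowing the horizon thus squares the rate, whereas in optimization it saves only a logarithm.

Two constructions drive the lower bounds.
The first is a maximum of exponentially many linear functions, whose active piece changes within a single diffusion step.
The algorithm then keeps correcting pieces that no longer matter.
The second is a loss on the plane with one stiff coordinate and one slow coordinate.
Gradient steps overheat the stiff coordinate, and the loss turns the excess heat into a force on the slow one.
We obtain this loss by prescribing an eigenfunction of the posterior diffusion and solving for the potential.
The leading error of each step then has the same sign, so no schedule can arrange a cancellation.

\section{Preliminaries}
\subsection{Problem Class}
The target on $\R^d$ is $p_*(w)\propto\exp(-\beta^{-1}(f(w)+\frac m2|w|^2))$.

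\paragraph{Assumption on function $f$} The function $f$ is convex and $G$-Lipschitz, and $\kappa=G^2/(\beta m)\ge1$.

\medskip
Rescaling $w$, $f$ and time reduces the problem to $\beta=m=1$. We do so throughout, so that $\kappa=G^2$ and the prior is $p_0=N(0,I)$.
The prior diffusion has generator $\cL=\nabla\cdot\nabla-w\cdot\nabla$ and semigroup $P_t$.
The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp,O(\cdot)$ refer to positive absolute constants.

\subsection{Convergence Criteria}
We measure error by $\KL(\cdot\|p_*)$.
Since $p_*$ is $1$-strongly log-concave, it satisfies the Poincar\'e, Talagrand and log-Sobolev inequalities~\cite{BGL}:
\begin{equation}\label{eq:ineq}
\mathrm{Var}_{p_*}\phi\le\E_{p_*}|\nabla\phi|^2,\qquad
W_2^2(p,p_*)\le2\KL(p\|p_*)\le\E_p|\nabla\log(p/p_*)|^2 .
\end{equation}
In particular, the means of $p$ and $p_*$ differ by at most $\sqrt{2\KL(p\|p_*)}$, and $\KL(p_0\|p_*)\le G^2/2$.

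\section{Related Works}
\paragraph{For upper bounds,}
the analysis of~\cite{FMZ} builds on Durmus, Majewski and Miasojedow~\cite{DMM}.
Lehec~\cite{Lehec} gives Wasserstein bounds for nonsmooth convex potentials.
For bounded drifts on a finite time interval, Bencheikh and Jourdain~\cite{BJ} prove that the Euler scheme has order $1/2$ in total variation. They obtain order $1$ up to a logarithm when the divergence of the drift lies in $L^\rho$ with $\rho\ge d$.
Paulin and Whalley~\cite{PW} prove first-order bias for stochastic gradients on smooth potentials.
Samplers with a rejection step need only $\kappa\,\mathrm{polylog}(\kappa d/\epsilon)$ queries in total variation~\cite{GLL}.
Our lower bounds therefore concern the algorithm of~\cite{FMZ}, and not all samplers.

\paragraph{For lower bounds,}
the results of~\cite{CBL,CCDR} rely on noise in the gradient oracle, whereas our gradients are exact.
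Chen, Pedrotti and Whalley~\cite{CPW} give ridge separable targets on which the bias of the unadjusted Langevin algorithm grows with the dimension.
Chen, Chewi, Lu and Zhang~\cite{CCLZ} bound the stationary bias of two integrators from below, using smooth targets that oscillate at the scale of one diffusion step.
Our first construction shares that idea, but it must be convex with a Lipschitz constant independent of the dimension.
It uses a maximum of linear functions, as in~\cite{NY}, together with the instability of Gaussian maxima~\cite{Chatterjee}.
We know of no earlier matching lower bound for Theorems~1 and~2 of~\cite{FMZ}.

\paragraph{In optimization,}
the last subgradient iterate loses a logarithm under standard schedules~\cite{HLPR}.
Schedules that know the horizon avoid this loss~\cite{JNN,ZG,DCMM}, and other schedules cannot~\cite{KS,Anytime}.
Our question about horizon-free schedules is modeled on this literature.
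The linear decay in Theorem~\ref{thm:upper} is borrowed from~\cite{ZG,DCMM}.
Its proof also uses the suffix averaging of~\cite{SZ}, a corrector in the spirit of~\cite{TT}, and a commutator interpolation like that of~\cite{AT}.

\section{Langevin Algorithms}
We study Algorithm~1 of~\cite{FMZ}.
As in all the theorems of that paper, it starts from the prior, and the gradient step size $a_t$ is determined by the diffusion time $\eta_t$.

\begin{algorithm}[H]
\caption{Langevin Algorithm with Prior Diffusion~\cite{FMZ}}
Given $\eta_1,\eta_2,\ldots\in(0,\infty)$, set $a_t=1-e^{-\eta_t}$ and draw $w_0\sim p_0$\;
\For{$t=1,2,\dots$}{
draw $\tw_t\sim N\big(e^{-\eta_t}w_{t-1},\,(1-e^{-2\eta_t})I\big)$\;
set $w_t=\tw_t-a_t\nabla f(\tw_t)$\;}
\end{algorithm}

Let $\tp_t$ and $p_t$ be the laws of $\tw_t$ and $w_t$.
The stochastic version (SGLD) uses $\nabla\ell(\tw_t,z_t)$ with a fresh sample $z_t$, where $\E_z\ell(\cdot,z)=f$ and each $\ell(\cdot,z)$ is $G$-Lipschitz.
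Our lower bounds cover it by taking $\ell=f$.

A \emph{run} is a finite sequence $(\eta_1,\dots,\eta_N)$, and its output is $\tw_N$.
The sequence and its length may be random. They may depend on $G$, but not on $f$, $d$ or the noise of the algorithm.
Averaging the laws $\tp_t$ amounts to choosing $N$ at random.
The worst-case error of a run is
\[
\cE=\sup_{d,\,f}\ \KL(\mathrm{law}(\tw_N)\,\|\,p_*).
\]
Each $\tw_t$ has a density, so $\nabla f$ need only exist almost everywhere.
The supremum is unchanged if $f$ is required to have bounded derivatives of all positive orders.
Indeed, convolve $f$ (or $\ell$) with a narrow normal density.
The gradients converge almost everywhere, so $\tp_t$ and $p_*$ converge in total variation, and KL is lower semicontinuous.

Write $S_n=\eta_1+\dots+\eta_n$. Let $Z_n\sim p_0$ be the iterates for $f=0$ driven by the same noise. Then
\begin{equation}\label{eq:unroll}
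\tw_n=Z_n-\sum_{t<n}a_te^{-(S_n-S_t)}\nabla f(\tw_t),
\qquad \sum_{t\le n}a_te^{-(S_n-S_t)}=1-e^{-S_n}.
\end{equation}
For the linear loss $f(w)=Gw$ on $\R$ we have $p_*=N(-G,1)$, and hence
\begin{equation}\label{eq:linear}
\E\tw_n-\E_{p_*}w=G\alpha_n,\qquad \alpha_n:=e^{-S_n}+a_n .
\end{equation}

\section{Langevin Algorithms in Horizon-Free Case}
In this section the schedule is a deterministic infinite sequence, and $\cE_n$ is the worst-case error of $\tw_n$.

\subsection{Lower Bound for the Standard Schedule}
Our first result matches Theorems~1 and~2 of~\cite{FMZ}. The range $T<\kappa$ is covered by Theorem~\ref{thm:lower}.

\begin{theorem}\label{thm:standard}
Let $a_t=2/(t+2)$ and $T\ge\kappa$. There is a convex $G$-Lipschitz $f$ in dimension $O(T^7)$ such that every mixture $\bar p$ of $\tp_1,\dots,\tp_T$ satisfies
\[
\KL(\bar p\,\|\,p_*)\ge c\,\kappa/T .
\]
\end{theorem}

\begin{proof}
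The loss is a multiple of the following function.

\begin{lemma}\label{lem:rough}
For every large enough $\Lambda$ there is a convex $1$-Lipschitz function $M$ in dimension $O(\Lambda^7)$ with two properties. For $Z\sim p_0$, the variable $M(Z)$ has density at most $2\sqrt\Lambda$. For all $s>0$,
\[
\|P_s\nabla M\|_{L^2(p_0)}\le2e^{-c\Lambda\min(s,1)}+\Lambda^{-3/2}.
\]
\end{lemma}

The first property makes the posterior differ from the prior. The second makes the gradient steps ineffective, which gives a bound for general schedules.
Call an index $n$ \emph{regular} if $\eta_t\le60(S_n-S_t)$ for all $t<n$ with $S_n-S_t\le1$.

\begin{proposition}\label{prop:regular}
For $0<\eta\le G^{-2}$ there is a convex $G$-Lipschitz $f$ in dimension $O(\eta^{-7})$ with the following property.
For any schedule, every mixture $\bar p$ of laws $\tp_n$ with $n$ regular and $\eta_n\ge\eta$ satisfies $\KL(\bar p\|p_*)\ge c_1G^2\eta$, where $c_1>0$ is absolute.
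\end{proposition}

For the standard schedule $\eta_t=\log(1+2/t)$. Then $\eta_t\le2\eta_{t+1}$, so every index is regular, and $\eta_n\ge1/T$ for $n\le T$. Take $\eta=1/T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
Let $f=GM$ with $\Lambda=C_0/\eta$, where $C_0$ is large. Note that $\Lambda\ge C_0G^2$.
Since $\KL(\bar p\|p_0)\ge0$,
\begin{equation}\label{eq:dv}
\KL(\bar p\|p_*)\ge\big(\E_{\bar p}f-\E_{p_0}f\big)+\log\E_{p_0}e^{-(f-\E_{p_0}f)} .
\end{equation}
By the density bound, $|M-\E_{p_0}M|\ge1/(8\sqrt\Lambda)$ with $p_0$-probability at least $1/2$.
As $e^{-x}\ge1-x+\frac13\min(x^2,1)$, the logarithm is at least $\log(1+G^2/(384\Lambda))\ge G^2/(800\Lambda)$.

Fix a regular $n$ with $\eta_n\ge\eta$, and put $s_t=S_n-S_t$.
Given the past up to step $t$, the mean of $\nabla f(Z_n)$ is $P_{s_t}\nabla f(Z_t)$.
Convexity and~\eqref{eq:unroll} therefore give
\[
\E f(Z_n)-\E f(\tw_n)\le\sum_{t<n}a_te^{-s_t}\,\E[\nabla f(Z_n)\cdot\nabla f(\tw_t)]
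\le G^2\sum_{t<n}a_te^{-s_t}\|P_{s_t}\nabla M\|_{L^2(p_0)} .
\]
The intervals $[s_t,s_t+\eta_t)$ are disjoint and lie in $[\eta,\infty)$. When $s_t\le1$, the $t$-th interval lies below $61s_t$.
So the last sum is at most
\[
\Lambda^{-3/2}+2e^{-c\Lambda}+2\int_\eta^\infty e^{-c\Lambda s/61}\,ds\le\frac1{1600\Lambda}
\]
for large $C_0$. Now~\eqref{eq:dv} gives $\KL(\bar p\|p_*)\ge G^2/(1600\Lambda)$.
\end{proof}

\subsection{Lower Bound for Every Horizon-Free Schedule}
\begin{theorem}\label{thm:anytime}
Every deterministic infinite schedule satisfies $\limsup_{T\to\infty}T\,\cE_T\ge c\,\kappa$.
\end{theorem}

\begin{proof}
Suppose that $\cE_T\le c_1G^2/(4T)$ for all $T>t_0$, where $t_0\ge G^2$.
Let $Y_t=e^{4S_t}$, and call $n$ a \emph{record} if $\eta_nY_n\ge\eta_tY_t$ for all $t\le n$.
A record is regular, because $t<n$ and $S_n-S_t\le1$ imply $\eta_t\le e^4\eta_n\le e^4(S_n-S_t)$.
Proposition~\ref{prop:regular} gives $\cE_n\ge c_1\min(1,G^2\eta_n)$ at a record. Hence $\eta_n\le1/(4n)$ at every record $n>t_0$.

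Choose $H$ such that $Y_t\le Ht$ and $4\eta_tY_t\le H$ for $t\le t_0$.
We show by induction that $Y_t\le Ht$ for $t>t_0$, using $Y_t-Y_{t-1}\le4\eta_tY_t$.
If $t$ is a record, then $(1-1/t)Y_t\le Y_{t-1}\le H(t-1)$.
Otherwise let $n<t$ be the latest record. Then $Y_t-Y_{t-1}\le4\eta_nY_n\le H$, since either $n\le t_0$ or $4\eta_nY_n\le Y_n/n$.

By~\eqref{eq:linear}, $\cE_T\ge\frac12G^2e^{-2S_T}\ge\frac12G^2(HT)^{-1/2}$. This is a contradiction for large $T$.
\end{proof}

\section{Langevin Algorithms in Known-Horizon Case}
A schedule that knows $T$ can escape Proposition~\ref{prop:regular} by ending with tiny steps.
We now need an error that builds up over the whole run and survives those steps.

\subsection{Lower Bound for Every Run}
\begin{theorem}\label{thm:lower}
Every run with $\E N\le T$ satisfies
\[
\cE\ge c\,\min\Big\{\frac\kappa T,\ \frac{\kappa^2}{T^2}\Big\}.
\]
In particular, worst-case accuracy $\epsilon\le1$ requires $\E N\gtrsim\kappa/\sqrt\epsilon$.
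\end{theorem}

\begin{proof}
We first dispose of short runs.

\begin{lemma}\label{lem:short}
There is an absolute $c_2>0$ such that $\cE\gtrsim G^2/T$ whenever $T\le c_2G^2$.
\end{lemma}

It remains to prove $\sqrt\cE\gtrsim\min(1,G^2/T)$.
For a fixed sequence $\eta_1,\dots,\eta_n$, let
\[
V_t=e^{-2(S_n-S_t)},\qquad \nu_n=\sum_{t\le n}V_ta_t^2 .
\]
Since $2a_t-a_t^2=1-e^{-2\eta_t}$, telescoping and~\eqref{eq:unroll} give
\begin{equation}\label{eq:weights}
\frac{1-\alpha_n}2\le\sum_{t\le n}V_ta_t=\frac{1-e^{-2S_n}+\nu_n}2\le1 .
\end{equation}
Two exactly solvable losses control $\alpha_N$ and $\nu_N$.

\begin{lemma}\label{lem:radial}
$G\,\E[\alpha_N+\nu_N]\lesssim\sqrt\cE$.
\end{lemma}

By~\eqref{eq:weights} and Cauchy--Schwarz, either $\alpha_n\ge1/2$ or $\nu_n\ge1/(16n)$.
Thus $\sqrt\cE\gtrsim G/T$, which proves the theorem for bounded $G$.
From now on $\gamma=G/303$ exceeds a large constant.

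Write $w=(x,y)\in\R^2$. Fix a smooth even $\chi:\R\to[0,1]$ that equals $1$ on $[-10,10]$ and $0$ outside $[-11,11]$. Define
\begin{gather*}
u_0(y)=y\big(4+\sqrt{1+y^2}\big),\qquad\psi(x)=\gamma^{-2}\sqrt{1+\gamma^2x^2},\qquad\zeta(x,y)=\chi(x)\chi(y),\\
u=u_0+b\,\psi\zeta .
\end{gather*}
The second term of $u$ is only $O(1/\gamma)$, but it has curvature of order one near $x=0$.
We choose the loss so that $u$ is an exact eigenfunction of the posterior generator.

\begin{lemma}\label{lem:construct}
There is an absolute $b\in(0,1)$ such that for every $\gamma\ge1$ some convex $f$ on $\R^2$ is smooth off $\{x=0\}$ and satisfies there
\begin{equation}\label{eq:eigen}
100\gamma\le\mathrm{sign}(x)\,\partial_xf\le300\gamma,\qquad|\partial_yf|\le3,\qquad
\cL u-\nabla f\cdot\nabla u=-2u .
\end{equation}
\end{lemma}

This $f$ is $G$-Lipschitz, and integration by parts gives $\E_{p_*}u=0$.
The posterior diffusion would multiply $\E u$ by exactly $e^{-2\eta_t}$ in time $\eta_t$. The algorithm adds a positive term.
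Write $w_t=(x_t,y_t)$ and $\tw_t=(\tx_t,\ty_t)$. Let $q=b\psi''\zeta\in[0,b]$ and $q_t=\E q(\tw_t)$.

\begin{lemma}\label{lem:heat}
For the loss of Lemma~\ref{lem:construct} and any deterministic step sizes,
\begin{align}
\E u(w_t)&\ge e^{-2\eta_t}\E u(w_{t-1})+a_t\min(1,\gamma^2a_t)\,q_t-C\gamma a_t^2,\label{eq:h1}\\
\E u_0(y_t)&\ge e^{-2\eta_t}\E u_0(y_{t-1})+a_t\big(0.9b-2q_t-C\E|\tx_t|-C/\gamma\big)-Ca_t^2,\label{eq:h2}\\
\E x_t^2-1&\le e^{-2\eta_t}(\E x_{t-1}^2-1)-200\gamma a_t\E|\tx_t|+C\gamma^2a_t^2.\label{eq:h3}
\end{align}
Moreover, $\E\ty_t^2\lesssim1$ and $|\E u(\tw_t)-\E u(w_t)|\lesssim a_t$.
\end{lemma}

We sum these inequalities with weights $V_t$.
The initial values are $\E u(w_0)\ge\E u_0(y_0)=0$ and $\E x_0^2=1$.
From~\eqref{eq:h3} we get $\sum V_ta_t\E|\tx_t|\lesssim1/\gamma+\gamma\nu_n$.
Let
\[
H_n=\E u(\tw_n)+C'G(\alpha_n+\nu_n),\qquad\bar q=\sum_{t\le n}V_ta_tq_t,
\]
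with $C'$ a large constant. Using~\eqref{eq:weights}, $u\ge u_0$ and the size of $\gamma$, inequalities~\eqref{eq:h1} and~\eqref{eq:h2} yield
\[
H_n\ge\sum_{t\le n}V_ta_t\min(1,\gamma^2a_t)\,q_t,\qquad H_n\ge0.4b-2\bar q .
\]
If $\bar q\le b/10$, the second bound gives $H_n\ge b/5$.
Suppose instead that $\bar q>b/10$. The steps with $a_t<1/(20n)$ contribute at most $b/20$ to $\bar q$, so the first bound gives $H_n\ge\frac b{20}\min(1,\gamma^2/(20n))$.
In both cases $H_n\gtrsim\min(1,G^2/n)$.

Now average over the run. Since $N\le2T$ with probability at least $1/2$,
\[
\E u(\tw_N)+C'G\,\E[\alpha_N+\nu_N]\gtrsim\min(1,G^2/T).
\]
The second term is $O(\sqrt\cE)$ by Lemma~\ref{lem:radial}.
For the first, note that $|\nabla u|\lesssim1+|y|$ and $\E\ty_N^2\lesssim1$. Also $\E_{p_*}y^2\lesssim1$, because $\E_{p_*}[y(y+\partial_yf)]=1$.
Hence $|\E u(\tw_N)-\E_{p_*}u|\lesssim W_2(\mathrm{law}(\tw_N),p_*)\lesssim\sqrt\cE$.
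\end{proof}

\subsection{A Schedule that Attains the Lower Bound}
\begin{theorem}\label{thm:upper}
Let $\eta_t=10\big(\frac1t-\frac1{T+1}\big)$ for $1\le t\le T$. For every convex $G$-Lipschitz $f$ in any dimension, with full gradients or SGLD,
\[
\KL(\tp_T\|p_*)\le C\min\Big\{\frac\kappa T,\ \frac{\kappa^2}{T^2}\Big\}.
\]
\end{theorem}

\begin{proof}
We may assume that $f$ has bounded derivatives of all positive orders.
Write $F_t=\KL(\tp_t\|p_*)$. In the next statements the chain may be restarted at step $s$ from any law $\tp_s$.
The analysis of~\cite{FMZ} gives a first-order bound.

\begin{lemma}\label{lem:first}
For $1\le s\le t\le T/2$,
\[
\min_{t<i\le2t}F_i\lesssim(s/t)^{10}F_s+G^2/t,\qquad F_T\lesssim(s/T)^{10}F_s+G^2/T .
\]
\end{lemma}

Since $\tp_1=p_0$, we have $F_1\le G^2/2$ and so $F_T\lesssim G^2/T$. This proves the theorem when $T=O(G^2)$.
For larger $T$ we combine a second-order bound from a warm start with a splitting lemma.

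\begin{proposition}\label{prop:warm}
If $C_1G^2\le s\le T/2$ for a large enough constant $C_1$, and $\tp_s\le4p_*$, then $F_T\lesssim(s/T)^2$.
\end{proposition}

\begin{lemma}\label{lem:split}
There is an absolute $c_3>0$ with the following property. If $0<\theta\le1/2$ and $\KL(p\|p_*)\le c_3\theta^2$, then $p=(1-\theta)p'+\theta p''$ for laws with $p'\le4p_*$ and $\KL(p''\|p_*)\le2$.
\end{lemma}

Fix a large integer $\rho\ge8$ and put $\theta=\rho^{-3}$. Then take $C_1$ large in terms of $\rho$, and let $s_0=\lceil C_1G^2\rceil$.
We claim that $s_0\le s\le T/2$ and $F_s\le2$ imply $F_T\le C_2(s/T)^2$. We use downward induction on $s$.

For $s>T/(4\rho)$ the claim follows from Lemma~\ref{lem:first}.
Otherwise that lemma gives $i\in(\rho s,2\rho s]$ with $F_i\le C(\rho^{-10}+1/C_1)\le c_3\theta^2$.
Split $\tp_i$ by Lemma~\ref{lem:split}. Apply Proposition~\ref{prop:warm} to $p'$ and the induction hypothesis to $p''$.
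Convexity of KL gives $F_T\le(C+\theta C_2)(2\rho s/T)^2$.
Since $4\rho^2\theta\le1/2$, the induction closes for large $C_2$.

Finally, start from the prior. Lemma~\ref{lem:first} gives $s\in(s_0,2s_0]$ with $F_s\le2$, so $F_T\lesssim(G^2/T)^2$ whenever $T\ge4s_0$.
\end{proof}

\section{Proofs of the Supporting Lemmas}

\subsection{Proof of the Lemma in the Horizon-Free Case}
\begin{proof}[Proof of Lemma~\ref{lem:rough}]
By a union bound for random directions, in dimension $O(\Lambda^7)$ there are $k=\lceil e^\Lambda\rceil$ unit vectors with $|v_i\cdot v_j|\le\Lambda^{-3}$ for $i\ne j$.
Let $M(w)=\max_iv_i\cdot w$.
Nazarov's inequality~\cite{CCK} says that the maximum of $k$ jointly normal $N(0,1)$ variables has density at most $\sqrt{2\log k}+2$. This is at most $2\sqrt\Lambda$ for large $\Lambda$.

Let $\mathbf 1_i$ indicate that the $i$-th piece is the maximum, and let $\pi_i=\E_{p_0}\mathbf 1_i$.
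Sudakov's minoration gives $\E M(Z)\ge2c\sqrt\Lambda$. By Gaussian concentration,
\[
\pi_i\le\Pr(v_i\cdot Z\ge c\sqrt\Lambda)+\Pr(M(Z)\le c\sqrt\Lambda)\le2e^{-c^2\Lambda/2}.
\]
Hypercontractivity under $p_0$ states that $\|P_s\phi\|_2\le\|\phi\|_{1+e^{-2s}}$~\cite{BGL}, so $\|P_s\mathbf 1_i\|_2^2\le\pi_i^{1+\tanh s}$.
The functions $P_s\mathbf 1_i$ are nonnegative and sum to one. Therefore
\[
\|P_s\nabla M\|_2^2=\E_{p_0}\Big|\sum_iv_iP_s\mathbf 1_i\Big|^2\le\sum_i\pi_i^{1+\tanh s}+\Lambda^{-3}\le(\max_i\pi_i)^{\tanh s}+\Lambda^{-3}.\qedhere
\]
\end{proof}

\subsection{Proofs of the Lemmas for Theorem~\ref{thm:lower}}
\begin{proof}[Proof of Lemma~\ref{lem:short}]
Let $k=\lfloor c_2G^2/T\rfloor\ge1$ and $\theta=2\sqrt k\le G$. On $\R^k\times\R$ take
\[
f(x,y)=\max\{G|x|,\ \theta(y+4\theta)\},
\]
and let $\Omega$ be the set where the second piece is larger.
Integration by parts gives $\E_{p_*}y=-\theta p_*(\Omega)$ and $\E_{p_*}[G|x|\mathbf 1_{\Omega^c}]\le k$.
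Since $\mathrm{Var}_{p_*}y\le1$, we have $p_*(y<-3\theta)\le1/16$.
On $\Omega^c\cap\{y\ge-3\theta\}$ we have $G|x|\ge\theta^2=4k$.
So $p_*(\Omega^c)\le1/4+1/16$, and $\E_{p_*}y\le-\theta/2$.

For the algorithm, $\tw_t\in\Omega$ requires $\ty_t\ge4\theta$ or $|\tx_t|\le32k/G$.
By~\eqref{eq:unroll}, $\ty_t$ is bounded above by a standard normal variable, so the first event has probability at most $1/16$.
Suppose that $a_t\ge1/(8T)$. Given $w_{t-1}$, the vector $\tx_t$ is normal with variance at least $a_t$ in each coordinate.
A centered ball is most likely when the mean is zero, so the second event has probability at most
\[
\Pr(\chi^2_k\le8192c_2k)\le(8192ec_2)^{k/2}\le1/16
\]
for small $c_2$.
The remaining steps have total weight at most $N/(8T)$ in~\eqref{eq:unroll}.
Thus $\E\ty_N\ge-\theta/4$, and~\eqref{eq:ineq} gives $\cE\ge\theta^2/32=k/8$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:radial}]
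Equation~\eqref{eq:linear} gives $G\,\E\alpha_N\le\sqrt{2\cE}$.
Next take $f(w)=G|w|$ and follow $X=|w|-\sqrt d$ as $d\to\infty$.
The radial density of $p_*$ is proportional to $r^{d-1}e^{-r^2/2-Gr}$, so under $p_*$ the law of $X$ tends to $N(-G/2,1/2)$.

For a fixed schedule, $X$ starts from $N(0,1/2)$ in the limit.
Expanding $|\tw_t|^2$ and applying the central limit theorem shows that a diffusion step sends $X$ to $e^{-2\eta_t}X$ plus an independent centered normal variable.
A gradient step subtracts $a_tG$, with probability tending to one.
By~\eqref{eq:weights}, the limiting law of $X$ at $\tw_n$ has mean
\[
-G\sum_{t<n}V_ta_t\le-G/2-G(\nu_n/2-\alpha_n).
\]
Weak convergence passes to the mixture over runs. Data processing, lower semicontinuity of KL and Talagrand's inequality for $N(-G/2,1/2)$ give $G\,\E[\nu_N/2-\alpha_N]\le\sqrt\cE$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:construct}]
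\emph{The slow coordinate.} With $s=\sqrt{1+y^2}$,
\[
u_0'=4+2s-\frac1s\ge5,\qquad u_0''=\frac{2y}s+\frac y{s^3},\qquad v_0:=(\cL+2)u_0=4y+\frac{3y}s+\frac y{s^3}.
\]
Define $f_0$ by $f_0'=v_0/u_0'$.
We have $v_0'\ge4$, $|v_0-4y|\le4$, $|u_0''|\le3$ and $u_0'-yu_0''=4+s^{-3}$.
Hence $v_0'u_0'-v_0u_0''\ge16-12>0$. So $f_0''>0$, and $f_0'$ increases from $-2$ to $2$.

\emph{The coupling.} Let $\varphi(X)=200X-\log(1+X)$ and $u_1=\psi\zeta$.
On $x\ge0$ we look for $f=\varphi(\gamma x)+f_0(y)+b\,h(x,y)$.
The equation in~\eqref{eq:eigen} becomes the transport equation
\[
\nabla h\cdot\nabla u=\Theta,\qquad\Theta:=(\cL+2)u_1-\gamma\varphi'(\gamma x)\,\partial_xu_1-f_0'\,\partial_yu_1 .
\]
Use the coordinate $\tau=\log(1+\gamma x)$, for which $\partial_\tau=(x+1/\gamma)\partial_x$.
Call a function \emph{tame} if it and all its derivatives in $(\tau,y)$ are bounded on $[0,\infty)\times[-12,12]$, uniformly in $\gamma\ge1$ and small $b$.
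The functions $\varphi'(\gamma x)$, $\gamma\psi'$, $\psi''$ and $\gamma\psi/(x+1/\gamma)$ are fixed smooth functions of $e^{-\tau}\in[0,1]$, so they are tame.
The function $\zeta$ and its derivatives in $(x,y)$ are tame. They remain tame after multiplication by $x$ or $x+1/\gamma$, because $x\le11$ on their support.
It follows that $\gamma u_1$, $\gamma\partial_xu_1$, $\partial_x^2u_1$ and $\Theta$ are tame.

For small $b$ we have $\partial_yu\ge4$, and the transport equation reads
\[
\partial_yh+\frac{b\,e^{-\tau}\gamma\,\partial_xu_1}{\partial_yu}\,\partial_\tau h=\frac\Theta{\partial_yu}.
\]
The velocity and the source are tame and vanish for $|y|\ge11$. The velocity also vanishes at $\tau=0$, so characteristics stay in $\tau\ge0$.
Solve along characteristics with $h=0$ for $y\le-11$.
By Gronwall's inequality the flow and its inverse have bounded derivatives over this bounded range of $y$. So $h$ is tame, and it does not depend on $y$ for $y\ge11$.

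\emph{Convexity.} Write $f=\Phi(X,y)$ with $X=\gamma x$. Tameness gives
\[
\partial_X^2\Phi\ge\frac{1-Cb}{(1+X)^2},\qquad|\partial_X\partial_y\Phi|\le\frac{Cb\,\mathbf 1_{|y|\le11}}{1+X},\qquad\partial_y^2\Phi\ge f_0''-Cb\,\mathbf 1_{|y|\le11}.
\]
For a small absolute $b$, the Hessian of $\Phi$ is positive semidefinite, $100\le\partial_X\Phi\le300$ and $|\partial_y\Phi|\le3$.
Since $\Phi$ increases in $X$, the function $f(x,y)=\Phi(\gamma|x|,y)$ is convex on $\R^2$.
It satisfies~\eqref{eq:eigen} on both half planes, because $u$ is even in $x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:heat}]
Write $a=a_t$ and $\eta=\eta_t$.
By~\eqref{eq:unroll} and $|\partial_yf|\le3$, the $y$ coordinate is always within $3$ of a standard normal variable, including during a diffusion step. So its moments are bounded.
The last claim of the lemma then follows from $|\partial_xu|\lesssim1/\gamma$ and $|\partial_yu|\lesssim1+|y|$.
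Inequality~\eqref{eq:h3} follows by expanding $(\tx_t-a\partial_xf)^2$.
If $\eta>1$, then $a>1/2$, and~\eqref{eq:h1} and~\eqref{eq:h2} hold for large $C$. So assume $\eta\le1$, which gives $a\le\eta\le2a$.

\emph{The diffusion step.} Let $v=(\cL+2)u=\nabla f\cdot\nabla u$, and let $w(s)$, $0\le s\le\eta$, be the diffusion from $w_{t-1}$ to $\tw_t$. By It\^o's formula,
\[
\E u(\tw_t)-e^{-2\eta}\E u(w_{t-1})=\int_0^\eta e^{-2(\eta-s)}\E v(w(s))\,ds
=a\E v(\tw_t)+\int_0^\eta\E[v(w(s))-v(\tw_t)]\,ds+O(a^2).
\]
The function $v-v_0-q$ is a combination of $\psi$ and $\psi'$ with fixed smooth compactly supported coefficients. In particular it is $O(1/\gamma)$.
Direct differentiation gives $|\psi'''|\lesssim\gamma$ and $\psi''''\le3\gamma^2\psi''$. Hence
\[
|\cL(v-q)|\lesssim\gamma+|y|,\qquad\cL q\le3\gamma^2q+C\gamma .
\]
By the first bound, $v-q$ contributes $O(\gamma a^2)$ to the last integral.
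By the second, $\E q(w(s))\ge e^{-3\gamma^2\eta}q_t-C\gamma\eta$. Therefore
\begin{equation}\label{eq:diff}
\E u(\tw_t)\ge e^{-2\eta}\E u(w_{t-1})+a\E v(\tw_t)-2a\min(1,6\gamma^2a)\,q_t-C\gamma a^2 .
\end{equation}

\emph{The gradient step.} Let $\mathcal B=\psi(x_t)-\psi(\tx_t)-\psi'(\tx_t)(x_t-\tx_t)$. Since $|\psi'|\le1/\gamma$, we have $0\le\mathcal B\le600a$.
Also $\partial_x^2u=b\psi''\zeta+O(1/\gamma)$, $\partial_x\partial_yu=O(1/\gamma)$ and $\partial_y^2u=O(1)$, while $\zeta$ varies by $O(\gamma a)$ along the step.
Taylor's formula with integral remainder gives
\[
u(w_t)=u(\tw_t)-a\,v(\tw_t)+b\,\zeta(\tw_t)\mathcal B+O(\gamma a^2).
\]
Put $l=\gamma|x_t-\tx_t|\ge100\gamma^2a$.
Since $|(\log\psi'')'|\le3\gamma/2$, we have $\psi''\ge e^{-3/2}\psi''(\tx_t)$ within distance $1/\gamma$ of $\tx_t$. So
\[
\mathcal B\ge\tfrac12e^{-3/2}\gamma^{-2}\,l\min(1,l)\,\psi''(\tx_t)\ge10a\min(1,100\gamma^2a)\,\psi''(\tx_t).
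\]
Taking expectations and adding~\eqref{eq:diff} proves~\eqref{eq:h1}.

\emph{The slow coordinate.} The same two expansions, applied to $u_0$, give
\[
\E u_0(y_t)=e^{-2\eta}\E u_0(y_{t-1})+a\,\E[v_0-u_0'\,\partial_yf](\tw_t)+O(a^2).
\]
By~\eqref{eq:eigen},
\[
v_0-u_0'\,\partial_yf=b\,\partial_xf\,(\psi'\zeta+\psi\,\partial_x\zeta)-q+O(1/\gamma).
\]
Here $\psi'\,\partial_xf\ge100\gamma|\psi'|\ge1-\psi''$, because $\psi''=(1-\gamma^2\psi'^2)^{3/2}$.
Also $|\psi\,\partial_xf\,\partial_x\zeta|\lesssim\mathbf 1_{|x|\ge10}\le|x|$.
So the right side is at least $b\zeta-2q-C|x|-C/\gamma$.
Finally, $\E\zeta(\tw_t)\ge\Pr(|\ty_t|\le10)-\E|\tx_t|\ge0.9-\E|\tx_t|$. This proves~\eqref{eq:h2}.
\end{proof}

\subsection{Proofs of the Lemmas for Theorem~\ref{thm:upper}}
Let $j_t=T+1-t$, so that $\eta_t=10j_t/(t(T+1))$. For $t\le n\le T$, write $k=n-t+1$ and $\sigma=S_n-S_t$. Then
\begin{gather}
a_t\asymp\eta_t\asymp\frac{j_t}{tT},\qquad\eta_{t+1}\le\eta_t\le4\eta_{t+1},\qquad|\eta_t-\eta_{t+1}|+|a_t-\eta_{t+1}|\lesssim t^{-2},\label{eq:s1}\\
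e^{-\sigma}\lesssim(t/n)^{10},\qquad\sigma\gtrsim\min(n-t,t)\,\eta_t,\qquad\sigma+\eta_t\gtrsim k^2/n^2,\label{eq:s2}
\end{gather}
where we set $\eta_{T+1}=\eta_T$.
The three bounds in~\eqref{eq:s2} follow from the harmonic sum, from $\sum_{t<i\le n}j_i\ge(n-t)j_t/2$, and from $\eta_i\gtrsim(n+1-i)/n^2$ for $i\le n$.

\subsubsection{Proofs of Lemmas~\ref{lem:first} and~\ref{lem:split}}
\begin{proof}[Proof of Lemma~\ref{lem:first}]
Adding Lemmas~1 and~4 of~\cite{FMZ} gives, for every law $p$ with $\KL(p\|p_*)<\infty$,
\begin{equation}\label{eq:fmz}
2a_i\big(F_i-\KL(p\|p_*)\big)\le e^{-\eta_i}W_2^2(p_{i-1},p)-W_2^2(p_i,p)+a_i^2G^2 .
\end{equation}
Take $p=p_*$. We have $W_2^2(p_s,p_*)\lesssim F_s+a_s^2G^2$, so iteration gives $W_2^2(p_t,p_*)\lesssim(s/t)^{10}F_s+G^2/t$.
Summing~\eqref{eq:fmz} gives the same bound for $\sum_{i>t}a_iF_i$.
Since $\sum_{t<i\le2t}a_i\gtrsim1$, the first claim follows.

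For the second claim, let $A_n=\sum_{i=n}^Ta_i$ and $\bar F_n=A_n^{-1}\sum_{i=n}^Ta_iF_i$.
Sum~\eqref{eq:fmz} over $i>n$ with $p=\tp_n$, and use $W_2(p_n,\tp_n)\le a_nG$. This gives $\bar F_n-F_n\le a_nG^2/2$.
So for $T/2<n<T$,
\[
\bar F_{n+1}-\bar F_n=\frac{a_n}{A_{n+1}}(\bar F_n-F_n)\le\frac{a_n^2G^2}{2A_{n+1}}\lesssim\frac{G^2}{T^2}.
\]
Thus $F_T=\bar F_T\le\bar F_{\lfloor T/2\rfloor+1}+CG^2/T$, and the first paragraph bounds $\bar F_{\lfloor T/2\rfloor+1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Let $h=p/p_*$, $g=(h-2)_+$ and $\mu=\E_{p_*}g$.
Pointwise, $g+g\log(1+g)\lesssim h\log h-h+1$, and the right side has mean $\KL(p\|p_*)$ under $p_*$. So $\mu\le\theta$ for small $c_3$.
Take the densities $h'=\min(h,2)/(1-\mu)\le4$ and $h''=(g+(\theta-\mu)h')/\theta\le4+g/\theta$. Then
\[
h''\log h''\le h''\log4+g/\theta+\theta^{-2}g\log(1+g).
\]
The right side has mean at most $\log4+Cc_3\le2$.
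\end{proof}

\subsubsection{A second-order expansion of one step}
From here on, $\|\cdot\|$, $\|\cdot\|_4$, $\ip\cdot\cdot$ and $\E_*$ refer to $p_*$.
Test functions $\phi,g,h$ are smooth, with all derivatives of polynomial growth. Let
\[
B=\nabla f\cdot\nabla,\qquad A=B-\cL,\qquad Q_t=e^{-tA},\qquad f_t=Q_tf .
\]
The operator $A$ is self-adjoint, $\ip{Ag}h=\E_*[\nabla g\cdot\nabla h]$, and $A\ge1$ on functions of mean zero.
We use Duhamel's formulas
\[
P_t-Q_t=\int_0^tQ_{t-s}BP_s\,ds=\int_0^tP_{t-s}BQ_s\,ds .
\]
We also use the following standard facts for convex $f$~\cite{BGL}:
\begin{gather}
\|A\phi\|^2=\|\nabla^2\phi\|^2+\|\nabla\phi\|^2+\E_*[\nabla\phi^\top\nabla^2f\,\nabla\phi],\label{eq:bochner}\\
|\nabla Q_t\phi|\le Q_t|\nabla\phi|,\qquad|\nabla Q_t\phi|^2\le Q_t(\phi^2)/(2t),\qquad\|AQ_t\phi\|_4\lesssim\|\phi\|_4/t.\label{eq:smoothing}
\end{gather}
Here $\nabla^2\phi$ is measured in the Frobenius norm. The last bound is Stein's analyticity theorem for symmetric Markov semigroups~\cite[Ch.~III]{Stein}.

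Fix $\eta$ with $\delta:=G^2\eta\le1$, and let $0\le a\le4\eta$.
A gradient step followed by a diffusion step acts on functions by
\[
K\phi(w)=\E_z\,(P_\eta\phi)(w-a\nabla\ell(w,z)).
\]
Write $K=P_\eta-aBP_\eta+R$ and $[\phi]=\min(\|\phi\|,\eta\|A\phi\|)$.

\begin{lemma}\label{lem:prior}
For $0<t\le\eta$ we have $\|P_t\phi\|\lesssim\|\phi\|$ and
\[
\|\nabla P_t\phi\|\lesssim\min(t^{-1/2}\|\phi\|,\|\nabla\phi\|),\qquad\|\nabla P_t\phi-\nabla\phi\|\lesssim\sqrt t\,\|A\phi\|,\qquad\|R\phi\|\lesssim\delta[\phi].
\]
\end{lemma}

\begin{proof}
For positive $g=P_t\phi$ and $p\in\{3/2,2\}$,
\[
\frac d{dt}\E_*g^p=-p(p-1)\E_*[g^{p-2}|\nabla g|^2]+p\,\E_*[g^{p-1}Bg]\le\frac{pG^2}{4(p-1)}\E_*g^p .
\]
So $P_t$ is bounded on $L^2(p_*)$ and $L^{3/2}(p_*)$. Hence $\mathcal M_t\phi=(P_t|\phi|^{4/3})^{3/4}$ satisfies $\|\mathcal M_t\phi\|\lesssim\|\phi\|$.

Let $Y=e^{-t}w+\sqrt{1-e^{-2t}}Z$ with $Z\sim p_0$. For a vector $v$, put $v'=v/\sqrt{e^{2t}-1}$. Then
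\[
P_t\phi(w-v)=\E\big[\phi(Y)e^{-v'\cdot Z-|v'|^2/2}\big].
\]
Expanding the exponential and using H\"older's inequality gives $|\nabla P_t\phi|\lesssim t^{-1/2}\mathcal M_t\phi$ and $|R\phi|\lesssim\delta\mathcal M_\eta\phi$.
Since $\nabla P_t=e^{-t}P_t\nabla$, we also get $\|\nabla P_t\phi\|\lesssim\|\nabla\phi\|$.
Taylor's formula and the same change of measure give $|R\phi|\lesssim a^2G^2\mathcal M_\eta|\nabla^2\phi|$. By~\eqref{eq:bochner}, this proves the bound on $R$.

Finally, Duhamel's formula gives $\|P_tg-g\|\lesssim(\sqrt t+Gt)\|\nabla g\|\lesssim\sqrt t\|\nabla g\|$. Apply this to each $g=\partial_i\phi$ and use~\eqref{eq:bochner}.
\end{proof}

The next lemma takes the place of smoothness of $f$.

\begin{lemma}\label{lem:cancel}
(i) For $0<t\le\eta$, $\|(I-Q_t)B\phi\|\lesssim\delta^{1/4}\|A\phi\|$.

(ii) The function $J(t)=\ip{Af_t}{B\phi}$ satisfies $|J^{(i)}(t)|\lesssim G^2t^{-i}\|A\phi\|$ for all $t>0$ and $i=0,1,2$.
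\end{lemma}

\begin{proof}
(i) The form $\mathcal H(g,h)=\E_*[\nabla g^\top\nabla^2f\,\nabla h]$ is positive semidefinite, and
\[
\ip{Ag}{Bh}=\mathcal H(g,h)+\E_*[\nabla g^\top\nabla^2h\,\nabla f].
\]
Taking $h=g$ gives $\mathcal H(g,g)\le2G\|\nabla g\|\|Ag\|$. Also $\mathcal H(\phi,\phi)\le\|A\phi\|^2$ by~\eqref{eq:bochner}.
Now let $\|h\|=1$ and $g=\int_0^tQ_sh\,ds$. Then $Ag=(I-Q_t)h$, $\|Ag\|\le1$ and $\|\nabla g\|\le\sqrt t$.
Cauchy--Schwarz for $\mathcal H$ gives
\[
|\ip h{(I-Q_t)B\phi}|=|\ip{Ag}{B\phi}|\le(\sqrt2\,\delta^{1/4}+\delta^{1/2})\|A\phi\|.
\]

(ii) We have $|\nabla f_t|\le G$ and $\|\nabla Af_t\|\le G/t$. Integration by parts gives
\[
\|Af_t\|_4^4=3\E_*[(Af_t)^2\,\nabla Af_t\cdot\nabla f_t]\le3G^2t^{-1}\|Af_t\|_4^2 .
\]
Together with~\eqref{eq:smoothing}, this yields for each fixed $i\ge0$
\begin{equation}\label{eq:L4}
\|\nabla A^if_t\|_4\lesssim Gt^{-i},\qquad\|A^{i+1}f_t\|_4\lesssim Gt^{-i-1/2}.
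\end{equation}
Let $U=\nabla\phi\cdot\nabla$, so that $B\phi=Uf$. Integration by parts also gives
\begin{align*}
\ip{Ug}h+\ip g{Uh}&=\ip{gh}{A\phi},\\
\ip{Ag}{Uh}+\ip{Ah}{Ug}&=\ip{\nabla g\cdot\nabla h}{A\phi}+2\E_*[\nabla g^\top\nabla^2\phi\,\nabla h]=:\Gamma(g,h),
\end{align*}
and $|\Gamma(g,h)|\le3\|\nabla g\|_4\|\nabla h\|_4\|A\phi\|$. By these two identities,
\[
\frac d{ds}\ip{Af_{t-s}}{Uf_s}=\Gamma(Af_{t-s},f_s)-\ip{Af_{t-s}\,Af_s}{A\phi}.
\]
Integrate from $s=0$ to the symmetric point $s=t/2$:
\[
J(t)=\tfrac12\Gamma(f_{t/2},f_{t/2})-t\int_0^{1/2}\Big(\Gamma(Af_{(1-\theta)t},f_{\theta t})-\ip{Af_{(1-\theta)t}\,Af_{\theta t}}{A\phi}\Big)d\theta .
\]
By~\eqref{eq:L4}, the first term is $O(G^2\|A\phi\|)$ and the integrand is $O(G^2t^{-1}\theta^{-1/2}\|A\phi\|)$. This proves the case $i=0$.
The operator $t\,\partial_t$ replaces a factor $A^jf_s$ by $-sA^{j+1}f_s$, which obeys the same bounds in~\eqref{eq:L4}. This proves the cases $i=1,2$.
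\end{proof}

Let $\omega(z)=1-z/(e^z-1)$. It satisfies $0\le\omega(z)\le\sqrt z$ and $|\omega'(z)|\lesssim e^{-z/2}$ for $z\ge0$.
The corrector $r=\omega(\eta A)f$ has mean zero and $\|r\|\le\sqrt\delta$.
The adjoint $K^*$ evolves densities relative to $p_*$.

\begin{lemma}\label{lem:step}
For $\Delta\in L^2(p_*)$,
\[
K^*(1+r+\Delta)=1+r+Q_\eta\Delta-(a-\eta)Af_\eta+(I-Q_\eta)\xi+\xi',
\]
where $\|\xi\|\lesssim\delta+\delta^{1/4}\|\Delta\|$, and $\|Q_\sigma\xi'\|\lesssim G|a-\eta|(\sigma+\eta)^{-1/2}e^{-\sigma/2}\|\Delta\|$ for all $\sigma\ge0$.
\end{lemma}

\begin{proof}
Let $D=K-Q_\eta=\int_0^\eta Q_{\eta-t}BP_t\,dt-aBP_\eta+R$. By Lemma~\ref{lem:prior},
\begin{equation}\label{eq:D}
\|D\phi\|\lesssim\sqrt\delta\,\|\phi\|,\qquad\Big\|D\phi-\int_0^\eta Q_tB\phi\,dt+aB\phi\Big\|\lesssim\eta\sqrt\delta\,\|A\phi\| .
\end{equation}
We pair $D\phi$ with $1$, $r$ and $\Delta$ in turn.

First, $\ip1{D\phi}=\int_0^\eta\ip{Af}{P_t\phi}dt-a\ip{Af}{P_\eta\phi}+O(\delta[\phi])$, and
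\[
\ip{Af}{P_t\phi}-\ip{Af_t}\phi=\int_0^t\ip{Af_{t-s}}{BP_s\phi}\,ds .
\]
Since $\|Af_s\|\le G/\sqrt s$, Lemma~\ref{lem:prior} bounds this integral by $CG^2\|\phi\|$.
The integral also equals $\int_0^tJ+O(G^2t\|A\phi\|)$, which is $O(G^2\eta\|A\phi\|)$ by Lemma~\ref{lem:cancel}(ii).
As $(I-Q_\eta)r=f-f_\eta-\eta Af_\eta$, we obtain
\[
\ip1{D\phi}=\ip{(I-Q_\eta)r-(a-\eta)Af_\eta}\phi+O(\delta[\phi]).
\]

Second, the spectral theorem gives
\[
\int_0^\eta\ip r{Q_tB\phi}\,dt=\int_0^\eta tJ(t)\,dt,\qquad\ip r{B\phi}=\int_0^\infty J(t)\,dt-\eta\sum_{i\ge1}J(i\eta).
\]
The first quantity is $O(\delta\eta\|A\phi\|)$. By the error bound for the trapezoid rule, the second has absolute value at most
\[
\int_0^\eta|J|+\frac\eta2|J(\eta)|+\frac{\eta^2}8\int_\eta^\infty|J''|\lesssim\delta\|A\phi\| .
\]
With~\eqref{eq:D} and $\|r\|\le\sqrt\delta$, this gives $\ip r{D\phi}=O(\delta[\phi])$.

Third, $D_0=D+(a-\eta)BP_\eta$ satisfies~\eqref{eq:D} with $\eta B\phi$ in place of $aB\phi$.
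So $\|D_0\phi\|\lesssim\delta^{1/4}[\phi]$ by Lemma~\ref{lem:cancel}(i).
Put $\xi'=-(a-\eta)(BP_\eta)^*\Delta$. The bound on $\xi'$ follows from
\[
\|\nabla P_\eta Q_\sigma\phi\|\lesssim\min(\eta^{-1/2},\sigma^{-1/2})e^{-\sigma/2}\|\phi\|,
\]
which holds by Lemma~\ref{lem:prior} and the spectral gap.

The remaining terms form a linear functional of $\phi$ bounded by $C(\delta+\delta^{1/4}\|\Delta\|)[\phi]$.
Split $\phi=(\phi-\bar\phi)+\bar\phi$ with $\bar\phi=\eta^{-1}\int_0^\eta Q_t\phi\,dt$.
Both $\|\phi-\bar\phi\|$ and $\eta\|A\bar\phi\|$ are at most $\|(I-Q_\eta)\phi\|$.
So the functional is bounded by $2C(\delta+\delta^{1/4}\|\Delta\|)\|(I-Q_\eta)\phi\|$, and the Riesz representation theorem provides $\xi$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:warm}}
\begin{proof}
Write $\tp_t/p_*=1+\omega(\eta_{t+1}A)f+\Delta_t$. Each $\Delta_t$ has mean zero, and $\|\Delta_s\|\lesssim1$.
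Let $\delta_t=G^2\eta_t\lesssim G^2j_t/(tT)$.
For $t>s$, Lemma~\ref{lem:step} with $(a,\eta)=(a_{t-1},\eta_t)$ gives
\[
\Delta_t=Q_{\eta_t}\Delta_{t-1}+g_t(A)f+(I-Q_{\eta_t})\xi_t+\xi_t',
\]
where
\[
g_t(\lambda)=\omega(\eta_t\lambda)-\omega(\eta_{t+1}\lambda)-(a_{t-1}-\eta_t)\lambda e^{-\eta_t\lambda}.
\]
By~\eqref{eq:s1}, $|g_t(\lambda)|\lesssim t^{-2}\lambda e^{-\eta_t\lambda/8}$. Recall that $\sigma=S_n-S_t$ and $k=n-t+1$. Unrolling the recursion,
\begin{equation}\label{eq:sum}
\Delta_n=\Delta^0_n+\sum_{s<t\le n}Q_\sigma(I-Q_{\eta_t})\xi_t+\sum_{s<t\le n}Q_\sigma\xi_t',
\qquad\Delta^0_n=Q_{S_n-S_s}\Delta_s+\sum_{s<t\le n}Q_\sigma g_t(A)f .
\end{equation}
Since $\|A^{1/2}f\|\le G\le s$, the bounds~\eqref{eq:s2} give
\[
\|\Delta^0_n\|\lesssim\frac sn+\frac G{n^2}\sup_{\lambda\ge1}\sum_{k\ge1}\sqrt\lambda\,e^{-c\lambda k^2/n^2}\lesssim\frac sn .
\]
Using also $\min(k,t)\ge kt/n$ and $G\le\sqrt t$, they give
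\begin{equation}\label{eq:kernels}
\|Q_\sigma(I-Q_{\eta_t})\|\lesssim\frac{\eta_te^{-\sigma/2}}{\sigma+\eta_t}\lesssim\frac{(t/n)^4}k,
\qquad\|Q_\sigma\xi_t'\|\lesssim\frac{(t/n)^4}{k\sqrt t}\|\Delta_{t-1}\| .
\end{equation}

Summing the first kernel directly would cost a logarithm. We avoid this with the weights $\varpi_n=n^2j_n^{-3/4}$.
For any nonincreasing nonnegative sequence $(h_n)$, Chebyshev's sum inequality gives
\begin{equation}\label{eq:cheb}
\sum_{n=t}^Tj_n^{-3/4}h_n\le4j_t^{-3/4}\sum_{n=t}^Th_n .
\end{equation}
At a spectral value $\lambda\ge1$, the sum over $\xi_t$ in~\eqref{eq:sum} has kernel $e^{-\lambda\sigma}(1-e^{-\lambda\eta_t})$. Its sum over $t$ is at most one.
By~\eqref{eq:s2} and~\eqref{eq:cheb},
\[
\sum_{n\ge t}\varpi_ne^{-\lambda\sigma}\lesssim\varpi_t\sum_{n\ge t}(t/n)^3e^{-\lambda\sigma/2}
\lesssim\varpi_t\Big(\sum_{i\ge0}e^{-c\lambda\eta_ti}+te^{-c\lambda\eta_tt}\Big)\lesssim\frac{\varpi_t}{1-e^{-\lambda\eta_t}} .
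\]
By the Schur test, this kernel is bounded on $\ell^2(\varpi)$, uniformly in $\lambda$.
The second kernel in~\eqref{eq:kernels} has row sums $O(n^{-1/2}\log2n)$. By~\eqref{eq:cheb}, its weighted column sums are $O(\varpi_tt^{-1/2}\log2t)$. So its norm on $\ell^2(\varpi)$ is $O(s^{-1/4})$.

Let $\mathcal N^2=\sum_{n=s}^T\varpi_n\|\Delta_n\|^2$. We have $\delta_n\lesssim s/n$ and $\sum_n\varpi_n(s/n)^2\lesssim s^2T^{1/4}$, so
\[
\mathcal N\lesssim sT^{1/8}+\big((G^2/s)^{1/4}+s^{-1/4}\big)\mathcal N .
\]
For large $C_1$ this gives $\mathcal N\lesssim sT^{1/8}$.

Finally, take $n=T$ in~\eqref{eq:sum} and~\eqref{eq:kernels}, so that $k=j_t$.
Since $tj_t\ge T$, we have $\delta_t^{1/4}+t^{-1/2}\lesssim(j_t/T)^{1/4}$. By Cauchy--Schwarz,
\[
\|\Delta_T\|\lesssim\frac sT+\sum_t\frac{(t/T)^4\delta_t}{j_t}+T^{-5/4}\sum_tj_t^{-3/4}\,t\,\|\Delta_{t-1}\|
\lesssim\frac sT+\frac{G^2}T+T^{-9/8}\mathcal N\lesssim\frac sT .
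\]
Hence $F_T\le\|\tp_T/p_*-1\|^2\lesssim G^2\eta_T+(s/T)^2\lesssim(s/T)^2$.
\end{proof}

\section{Conclusion}
For convex Lipschitz losses, the rate $\kappa/T$ of~\cite{FMZ} is exact for their schedule. No deterministic horizon-free schedule improves it at all iterates, and no schedule improves it while $T\lesssim\kappa$.
For longer runs with a normal prior, the best possible rate is $\kappa^2/T^2$.
In the original units, the optimal convergence time to accuracy $\epsilon\le1$ is $\Theta(G^2/(\beta m\sqrt\epsilon))$.

Our lower bounds use the relation $a_t=1-e^{-\eta_t}$ and step sizes that do not react to the iterates.
We do not know whether Theorem~\ref{thm:lower} survives when $a_t$ and $\eta_t$ are chosen separately.
Nor do we know whether Theorem~\ref{thm:upper} extends to all the strongly log-concave priors allowed in~\cite{FMZ}.

\end{document}
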